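# An elementary proof of the $L^p$ risk bounds for wavelet regression with strong mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Liu (2018) bounded the $L^p$ risk, $1\le p<\infty$, of a linear and a hard thresholding wavelet estimator of a regression function, based on biased and geometrically strong mixing data. We give a short proof of their theorem that imports no probability inequality for mixing sequences. The dependence is handled by expanding an even power of a sum of blocks, and one estimate covers all resolution levels. The proof allows the finest level $2^{j_1d}\sim n/\ln n$ and gives a slightly smaller logarithmic factor.

**Keywords** Regression estimation · $L^p$ risk · Strong mixing · Biased data · Wavelet thresholding

**Mathematics Subject Classification** 62G08 · 62G20 · 42C40

## 1 Introduction and preliminary

In regression with biased data, the pair $(U,V)$ of interest, with density $g$, is not observed. One sees instead $n$ consecutive terms of a strictly stationary process $(X_i,Y_i)_{i\in\mathbb Z}$ with marginal density
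$$f(x,y)=\omega(x,y)g(x,y)/\mu,\qquad \mu=E\,\omega(U,V),$$
where the weight $\omega$ is known. The target is $r(x)=E(\rho(V)\mid U=x)$ for a given function $\rho$.

For strong mixing samples, the $L^2$ risk of wavelet estimators was studied by Chaubey et al. (2013) and Chaubey and Shirazi (2015). Kou and Liu (2018) treated every $L^p$ risk in every dimension. Their proof, the only one we know, rests on three external results: the covariance inequality of Davydov (1970), a moment inequality going back to Yokoyama (1980), and the Bernstein-type inequality of Rio (1995) and Liebscher (1996). Following Donoho et al. (1996), it then divides the thresholding error into three sums, and cuts these further at two auxiliary resolution levels. Related work, such as Gannaz and Wintenberger (2010) on densities, also relies on imported moment and exponential inequalities.

The present proof needs neither those three results nor the auxiliary levels. It has three steps.

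1. The error of an empirical coefficient is a bounded multiple of a single centered sum. Thus the estimator of $\mu$ needs no analysis of its own (Proposition 2.1).
2. Blocks of length $(\ln n)^3$ behave like independent variables for moments of order up to $2\ln n$. This controls both the moments and the tails of that sum (Proposition 2.2).
3. With a suitable interpolation exponent, every resolution level obeys the same bound (Proposition 2.3).

Most ingredients are classical. Blocking is due to Bernstein (1927), and the approximate factorization of expectations to Volkonskii and Rozanov (1959) and Ibragimov (1962). Expansions of even moments under dependence appear, for example, in Doukhan and Louhichi (1999). The thresholding inequality (12) is essentially that of Delyon and Juditsky (1996). The exponent in step 3 comes from the weak Besov approach of Cohen et al. (2001), and Kou and Liu use it in one of their subcases. Our contribution is the way these tools are combined, together with a truncation of block sums in Proposition 2.2. That truncation is close in spirit to the anti-clustering condition of Leadbetter (1974).

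### 1.1 Wavelets and Besov spaces

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, of the wavelet indices and of $r$ in the class considered. We write $A\sim B$ if also $B\lesssim A$.

Let $\varphi$ and $\psi^1,\dots,\psi^{2^d-1}$ be a tensor product Daubechies scaling function on $\mathbb R^d$ and its wavelets, of regularity $m$. They are bounded and compactly supported. For $k\in\mathbb Z^d$ and $\lambda=(\ell,k)$, put
$$\varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k),\qquad \psi_{j,\lambda}=2^{jd/2}\psi^\ell(2^j\cdot-k).$$
For $j\ge0$, let $\Lambda_j$ and $\Gamma_j$ be sets of $O(2^{jd})$ indices $k$ and $\lambda$ respectively, outside which these functions vanish on $[0,1]^d$. Every $r\in L^2(\mathbb R^d)$ supported in $[0,1]^d$ then has the expansion
$$r=P_{j_0}r+\sum_{j\ge j_0}\sum_{\lambda\in\Gamma_j}\beta_{j,\lambda}\psi_{j,\lambda},\qquad P_{j}r=\sum_{k\in\Lambda_j}\alpha_{j,k}\varphi_{j,k},\tag{1}$$
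with $\alpha_{j,k}=\int r\varphi_{j,k}$ and $\beta_{j,\lambda}=\int r\psi_{j,\lambda}$. Write $\|\beta_j\|_u=(\sum_\lambda|\beta_{j,\lambda}|^u)^{1/u}$ for $u>0$.

For $0<s<m$, the Besov ball $B^s_{\tilde p,q}(H)$ is defined through the usual wavelet norm (Meyer 1990), by
$$\|(\alpha_{0,k})_k\|_{\tilde p}+\Big\|\big(2^{j(s+d/2-d/\tilde p)}\|\beta_j\|_{\tilde p}\big)_{j\ge0}\Big\|_q\le H.$$
Set
$$s(u)=s-d\,(1/\tilde p-1/u)_+=\min\{s,\ s-d/\tilde p+d/u\}.$$

**Lemma 1.1** *Let $1\le p<\infty$, and let $r\in B^s_{\tilde p,q}(H)$ be bounded and supported in $[0,1]^d$.*

(i) *For any numbers $a_\lambda$, we have $\|\sum_\lambda a_\lambda\psi_{j,\lambda}\|_p^p\lesssim 2^{jd(p/2-1)}\sum_\lambda|a_\lambda|^p$. The same holds for the $\varphi_{j,k}$.*

(ii) *For each fixed $u>0$, we have $2^{jd(1/2-1/u)}\|\beta_j\|_u\lesssim2^{-js(u)}$.*

(iii) *If $s(p)>0$, then $\|r-P_jr\|_p\lesssim2^{-js(p)}$.*

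*Proof* At each point only boundedly many functions of level $j$ are nonzero, and $\|\psi_{j,\lambda}\|_p^p\lesssim2^{jd(p/2-1)}$. This gives (i). Part (ii) follows from $\|\beta_j\|_u\le|\Gamma_j|^{(1/u-1/\tilde p)_+}\|\beta_j\|_{\tilde p}$, which is Hölder's inequality for $u<\tilde p$ and the monotonicity of sequence norms otherwise. By (i) and (ii), level $j$ in (1) has $L^p$ norm $\lesssim2^{-js(p)}$. Summing over the levels gives (iii). $\square$

### 1.2 Problem and main theorem

The variables $U$ and $X_i$ take values in $[0,1]^d$, and $V$ and $Y_i$ are real. The density $h$ of $U$ is known, and $\omega,\rho,h$ are Borel functions. The strong mixing coefficient is
$$\alpha_{\rm mix}(k)=\sup|P(A\cap B)-P(A)P(B)|,$$
the supremum being over $A\in\sigma((X_i,Y_i):i\le0)$ and $B\in\sigma((X_i,Y_i):i\ge k)$. The hypotheses are those of Kou and Liu (2018), with positive constants $\gamma,c_1,\dots,c_6$.

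**H1.** $h\ge c_1$ on $[0,1]^d$.

**H2.** $c_2\le\omega\le c_3$ on $[0,1]^d\times\mathbb R$.

**H3.** $\sup|\rho|\le c_4$ and $\int_{\mathbb R}|\rho|\le c_4$.

**H4.** $\alpha_{\rm mix}(k)\le\gamma e^{-c_5k}$.

**H5.** For each $k\ge1$, the density $f_k$ of $(X_1,Y_1,X_{k+1},Y_{k+1})$ satisfies $|f_k(x,y,x',y')-f(x,y)f(x',y')|\le c_6$.

By H3, $|r|\le c_4$. For a basis function $\chi$, the coefficient $\theta=\int r\chi$ is estimated by
$$\hat\theta=\frac{\hat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)\chi(X_i)}{\omega(X_i,Y_i)h(X_i)},\qquad \hat\mu_n=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(X_i,Y_i)}\Big]^{-1}.\tag{2}$$
This defines $\hat\alpha_{j,k}$ and $\hat\beta_{j,\lambda}$. Given $p$, put
$$D=\begin{cases}d,&1\le p\le2,\\2d,&p>2,\end{cases}\qquad \sigma_j=\frac{2^{j(D-d)/2}}{\sqrt n},\qquad \tau_j=\kappa\,\sigma_j\sqrt{\ln n}.$$
Thus $\tau_j$ is the threshold $\kappa t_n$ of Kou and Liu. The two estimators are
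$$\hat r_n^{lin}=\sum_{k\in\Lambda_{j_0}}\hat\alpha_{j_0,k}\varphi_{j_0,k},\qquad
\hat r_n^{non}=\hat r_n^{lin}+\sum_{j=j_0}^{j_1}\sum_{\lambda\in\Gamma_j}\hat\beta_{j,\lambda}I_{\{|\hat\beta_{j,\lambda}|\ge\tau_j\}}\psi_{j,\lambda}.$$

**Main Theorem** *Assume H1–H5. Let $p,\tilde p,q\in[1,\infty)$ and $0<s<m$, where either $\tilde p\ge p$ or $s>d/\tilde p$. Let $r\in B^s_{\tilde p,q}(H)$ be supported in $[0,1]^d$, and put $s'=s-d(1/\tilde p-1/p)_+$.*

(a) *If $2^{j_0}\sim n^{1/(2s'+D)}$, then*
$$E\|\hat r_n^{lin}-r\|_p^p\lesssim n^{-s'p/(2s'+D)}.$$

(b) *If $2^{j_0}\sim n^{1/(2m+D)}$, $\ n/(\ln n)^3\lesssim2^{j_1d}\lesssim n/\ln n$, and the constant $\kappa$ is large enough, then*
$$E\|\hat r_n^{non}-r\|_p^p\lesssim(\ln n)^{(1+\alpha)p}\,n^{-\alpha p}\lesssim(\ln n)^{3p/2}\,n^{-\alpha p},$$
*where*
$$\alpha=\begin{cases}\dfrac{s}{2s+D},&\tilde p>\dfrac{pD}{2s+D},\\[3mm]\dfrac{s-d/\tilde p+d/p}{2(s-d/\tilde p)+D},&\tilde p\le\dfrac{pD}{2s+D}.\end{cases}\tag{3}$$
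*The required size of $\kappa$ does not depend on $s,\tilde p,q,H$.*

The norms are taken over $\mathbb R^d$, so the same bounds hold for the risk over $[0,1]^d$.

**Remark 1** Kou and Liu state (b) with $2^{j_1d}\sim n/\ln n$ in their Section 1, and prove it with $2^{j_1d}\sim n/(\ln n)^3$ as their Theorem 3.1. The smaller level, also used by Chesneau et al. (2015), reflects the logarithmic losses in Bernstein inequalities under mixing (see Merlevède et al. 2009). The theorem above contains both versions.

**Remark 2** Kou and Liu reduce the case $\tilde p>p$ to the $L^{\tilde p}$ risk. When $p\le2<\tilde p$, that reduction changes the value of $D$. We do not use it, because Lemma 1.1(ii) applies on both sides of $\tilde p$.

## 2 Three propositions

For $n$ in a bounded range the risks are bounded, by H1–H3. We therefore assume from now on that $n$ is large.

In the first two propositions, $\chi$ is any of the functions $\varphi_{j,k}$ or $\psi_{j,\lambda}$ with $j\ge0$, and $\theta,\hat\theta$ are as in (2). We use only the bounds $\|\chi\|_\infty\lesssim2^{jd/2}$ and $\|\chi\|_1\lesssim2^{-jd/2}$.

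**Proposition 2.1** *Define $\zeta(x,y)=\rho(y)\chi(x)/h(x)$ on $[0,1]^d\times\mathbb R$, and let*
$$\xi_i=\frac{\zeta(X_i,Y_i)-\theta}{\omega(X_i,Y_i)}.$$
*Then $|\hat\theta-\theta|\le\frac{c_3}{n}\big|\sum_{i=1}^n\xi_i\big|$. Moreover, for a number $b\sim2^{jd/2}$,*
$$E\xi_i=0,\qquad|\xi_i|\le b,\qquad E\xi_i^2\lesssim1,\qquad E|\xi_i\xi_l|\lesssim2^{-jd}\quad(i\ne l).\tag{4}$$

*Proof* By (2), $\hat\theta-\theta=(\hat\mu_n/n)\sum_i\xi_i$, and H2 gives $0<\hat\mu_n\le c_3$. Also
$$\mu E\xi_i=\iint(\zeta-\theta)g=\int r\chi-\theta=0.$$
Write $\zeta_i=\zeta(X_i,Y_i)$, so that $|\xi_i|\lesssim|\zeta_i|+|\theta|$. Since $f\le(c_3/c_2)g$ and $\int g(x,y)\,dy=h(x)$, conditions H1 and H3 give
$$|\zeta|\lesssim2^{jd/2},\qquad |\theta|+E|\zeta_i|+\iint|\zeta|\lesssim\|\chi\|_1\lesssim2^{-jd/2}.$$
Hence $|\xi_i|\lesssim2^{jd/2}$ and $E|\xi_i|\lesssim2^{-jd/2}$, and so $E\xi_i^2\lesssim1$. For $i\ne l$, H5 gives
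$$E|\zeta_i\zeta_l|\le(E|\zeta_1|)^2+c_6\Big(\iint|\zeta|\Big)^2\lesssim2^{-jd}.$$
Therefore $E|\xi_i\xi_l|\lesssim E|\zeta_i\zeta_l|+2|\theta|E|\zeta_1|+\theta^2\lesssim2^{-jd}$. $\square$

Put $L=\lceil(\ln n)^3\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks $J_1,J_2,\dots$ of length $L$, the last one possibly shorter. The next lemma is the only place where H4 is used.

**Lemma 2.1** *Let $W_a$ be a centered Borel function of $(X_i,Y_i)_{i\in J_a}$. Suppose that $|W_a|\le T\le n$ and $\sum_aEW_a^2\le v^2$, where $v\ge1$. Let $\nu\in[2,2\ln n]$ be an even integer. If $\nu=2$ or $T\sqrt\nu\le v$, then*
$$E\Big(\sum_aW_a\Big)^\nu\le(10\,v\sqrt\nu)^\nu .$$

*Proof* Let $S$ be the sum of the $W_a$ over the odd $a$, or over the even $a$. By Minkowski's inequality, it suffices to show that $ES^\nu\le(5v\sqrt\nu)^\nu$. Let $S_*$ be the corresponding sum of independent copies of the $W_a$.

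Let $F$ and $F'$ be bounded functions of the observations up to a time $i$ and from time $i+L$ on, respectively. Write $F=-\|F\|_\infty+\int_{|x|\le\|F\|_\infty}I_{\{F>x\}}\,dx$, and similarly for $F'$. Fubini's theorem and the definition of $\alpha_{\rm mix}$ give
$$|E(FF')-EF\,EF'|\le4\|F\|_\infty\|F'\|_\infty\,\alpha_{\rm mix}(L).\tag{5}$$
Now expand $S^\nu$ into at most $n^\nu$ monomials of degree $\nu$. In each monomial, use (5) to split off the distinct blocks one at a time, from left to right. This replaces its expectation by that of the same monomial in the independent copies, with an error of at most $4\nu T^\nu\alpha_{\rm mix}(L)$. Thus, for large $n$,
$$|ES^\nu-ES_*^\nu|\le4\nu n^{2\nu}\alpha_{\rm mix}(L)\le8\gamma(\ln n)\,e^{4(\ln n)^2-c_5(\ln n)^3}\le1.$$

If $\nu=2$, then $ES_*^2\le v^2$. Otherwise put $t=\sqrt\nu/v$, so that $|tW_a|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, independence gives $Ee^{\pm tS_*}\le e^{t^2v^2}=e^\nu$. Since $(x/\nu)^\nu\le e^x+e^{-x}$, it follows that $ES_*^\nu\le2(ev\sqrt\nu)^\nu$. In both cases,
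$$ES^\nu\le1+2(ev\sqrt\nu)^\nu\le(5v\sqrt\nu)^\nu.\qquad\square$$

We now split the coefficient error into a part with moments of Gaussian size and a small remainder.

**Proposition 2.2** *Let $L\le2^{jd}\lesssim n/\ln n$. Then $|\hat\theta-\theta|\le G+R$ for random variables $G,R\ge0$ such that*
$$EG^\nu\le(C_0\,\sigma_j\sqrt\nu)^\nu\quad\text{for all even }\nu\in[2,2\ln n],\qquad ER^p\lesssim\big(2^{-jd}L/n\big)^{p/2}.\tag{6}$$
*The constant $C_0$ does not depend on $\nu,s,\tilde p,q,H$. In particular, $E|\hat\theta-\theta|^p\lesssim\sigma_j^p$.*

*Proof* Put
$$B_a=\sum_{i\in J_a}\xi_i,\qquad Q_a=\sum_{i,l\in J_a,\ i\ne l}|\xi_i\xi_l|.$$
By (4),
$$\sum_aEQ_a\lesssim nL2^{-jd},\qquad\sum_aEB_a^2\le nE\xi_1^2+\sum_aEQ_a\lesssim n.\tag{7}$$
Below, $C$ is a sufficiently large constant. Each value of $T$ used is at most $2Lb\le n$.

*Case $p>2$.* Take $G=\frac{c_3}n|\sum_aB_a|$ and $R=0$. Lemma 2.1 applies with $T=Lb$ and $v=C2^{jd/2}\sqrt n=Cn\sigma_j$, because $L\sqrt\nu\lesssim\sqrt n$. This gives (6).

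*Case $p\le2$.* Let $B_a'=B_aI_{\{|B_a|\le2b\}}$ and $B_a''=B_a-B_a'$. Since $EB_a=0$, we may take
$$G=\frac{c_3}n\Big|\sum_a(B_a'-EB_a')\Big|,\qquad R=\frac{c_3}n\Big|\sum_a(B_a''-EB_a'')\Big|.$$
For $G$, Lemma 2.1 applies with $T=4b$ and $v=C\sqrt n=Cn\sigma_j$, because $b^2\nu\lesssim2^{jd}\ln n\lesssim n$.

For $R$, the point is that a block sum can exceed $2b$ only through the joint effect of several terms. Let $A=\sum_{i\in J_a}|\xi_i|$. If $|B_a|>2b$, then $A>2b$, and so
$$A^2\le bA+Q_a\le A^2/2+Q_a.$$
Hence $(B_a'')^2\le2Q_a$ always. By (7), Lemma 2.1 applies with $\nu=2$, $T=2Lb$ and $v^2=CnL2^{-jd}$. It gives $ER^2\lesssim2^{-jd}L/n$, and (6) follows because $p\le2$.

For the last assertion, use (6) with a fixed even $\nu\ge p$, and note that $2^{-jd}L/n\le1/n\le\sigma_j^2$. $\square$

The third proposition is deterministic. It is the only place where the two cases in (3) are distinguished.

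**Proposition 2.3** *Under the assumptions of the Main Theorem, $0<\alpha\le s/(2s+D)$ and $\alpha D<s'$. Moreover, for every $j\ge0$,*
$$2^{jd(p/2-1)}\sum_{\lambda\in\Gamma_j}\min\{|\beta_{j,\lambda}|,\tau_j\}^p\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}.\tag{8}$$

*Proof* Put $u=(1-2\alpha)p$ and $\delta=s-d/\tilde p$. We claim that $0<u<p$ and
$$(1-2\alpha)\,s(u)=\alpha D.\tag{9}$$
In the first case of (3), $u=pD/(2s+D)<\tilde p$. So $s(u)=s$, and the claim follows. In the second case $\tilde p<p$, so $\delta>0$ and $\alpha>0$. Also
$$u=\frac{pD-2d}{2\delta+D}\ge\frac{\tilde p(2s+D)-2d}{2\delta+D}=\tilde p .$$
Thus $s(u)=\delta+d/u$, and $(1-2\alpha)s(u)=(1-2\alpha)\delta+d/p=\alpha D$. This proves the claim.

Since $s(u)=\min\{s,\delta+d/u\}$, identity (9) gives
$$\alpha D\le(1-2\alpha)s,\qquad \alpha D\le(1-2\alpha)\delta+d/p.$$
The first inequality says that $\alpha\le s/(2s+D)$, and it gives $\alpha D<s=s'$ when $\tilde p\ge p$. When $\tilde p<p$ we have $\delta>0$, and the second gives $\alpha D<\delta+d/p=s'$.

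Finally, $\min\{|\beta|,\tau\}^p\le\tau^{p-u}|\beta|^u$ and $p-u=2\alpha p$. By Lemma 1.1(ii), the left side of (8) is therefore at most
$$\big(2^{jd/2}\tau_j\big)^{2\alpha p}\big(2^{jd(1/2-1/u)}\|\beta_j\|_u\big)^u\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}\,2^{j(\alpha pD-u\,s(u))}.$$
The exponent of $2$ is zero by (9). $\square$

## 3 Proof of main theorem

In both parts, $2^{j_0d}\sim n^c$ for some $c\in(0,1)$. Hence Proposition 2.2 applies at every level used by the estimators. Together with Lemma 1.1(i) and $|\Lambda_{j_0}|\lesssim2^{j_0d}$, it gives
$$E\|\hat r_n^{lin}-P_{j_0}r\|_p^p\lesssim2^{j_0dp/2}\sigma_{j_0}^p=\big(2^{j_0D}/n\big)^{p/2}.\tag{10}$$

*Proof of (a)* By (10) and Lemma 1.1(iii), the risk is $\lesssim(2^{j_0D}/n)^{p/2}+2^{-j_0s'p}$. For the stated $j_0$, both terms are of order $n^{-s'p/(2s'+D)}$. $\square$

*Proof of (b)* Write $\tilde\beta_{j,\lambda}=\hat\beta_{j,\lambda}I_{\{|\hat\beta_{j,\lambda}|\ge\tau_j\}}$ and $\Delta_j=\sum_{\lambda\in\Gamma_j}(\tilde\beta_{j,\lambda}-\beta_{j,\lambda})\psi_{j,\lambda}$. Then
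$$\hat r_n^{non}-r=(\hat r_n^{lin}-P_{j_0}r)+(P_{j_1+1}r-r)+\sum_{j=j_0}^{j_1}\Delta_j.\tag{11}$$
We show that each of these $O(\ln n)$ terms satisfies $E\|\cdot\|_p^p\lesssim(\ln n/n)^{\alpha p}$.

For the first term, (10) gives the bound $n^{-mp/(2m+D)}$. For the second, Lemma 1.1(iii) gives $((\ln n)^3/n)^{s'p/d}$. Both are $\lesssim n^{-\alpha p}$, because $\alpha<m/(2m+D)$ and $\alpha<s'/d$ by Proposition 2.3.

To bound $\Delta_j$, fix $j$ and $\lambda$, drop these indices, and put $\varepsilon=|\hat\beta-\beta|$. We have
$$|\tilde\beta-\beta|\le3\min\{|\beta|,\tau\}+3\varepsilon I_{\{\varepsilon>\tau/2\}}.\tag{12}$$
Indeed, the left side is always at most $\tau+\varepsilon$, which suffices if $\varepsilon>\tau/2$ or $|\beta|\ge\tau/2$. In the remaining case $\tilde\beta=0$, and the left side equals $|\beta|=\min\{|\beta|,\tau\}$.

Take $G$ and $R$ from Proposition 2.2. Since $\varepsilon\le2\max\{G,R\}$,
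$$\varepsilon I_{\{\varepsilon>\tau/2\}}\le2GI_{\{G>\tau/4\}}+2R.\tag{13}$$
Let $\kappa\ge6C_0e^p$, and choose an even $\nu\in[\ln n,2\ln n]$. Then $\nu\ge p$ for large $n$, and (6) gives
$$E\,G^pI_{\{G>\tau/4\}}\le\tau^p\,E\Big(\frac{4G}\tau\Big)^\nu\le\tau^p\Big(\frac{4\sqrt2\,C_0}{\kappa}\Big)^\nu\le\Big(\frac\tau n\Big)^p.\tag{14}$$
Since $2^{jd}\lesssim n/\ln n$, we have $\tau\lesssim1$ and $1/n\lesssim(2^{-jd}L/n)^{1/2}$. So (12)–(14) and the bound for $R$ in (6) yield
$$E|\tilde\beta-\beta|^p\lesssim\min\{|\beta|,\tau\}^p+\big(2^{-jd}L/n\big)^{p/2}.$$
Sum over the $O(2^{jd})$ indices $\lambda$, and apply Lemma 1.1(i) and (8). As $\alpha<1/2$,
$$E\|\Delta_j\|_p^p\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}+\Big(\frac Ln\Big)^{p/2}\lesssim\Big(\frac{\ln n}n\Big)^{\alpha p}.$$
Minkowski's inequality in (11) now gives
$$E\|\hat r_n^{non}-r\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}n\Big)^{\alpha p}\le(\ln n)^{3p/2}n^{-\alpha p}.\qquad\square$$

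**Remark 3** The slower rates for $p>2$ can be avoided by tuning the estimators differently. For $p>2$, set $D=d$ in all definitions and take $2^{j_1d}\sim n/(\ln n)^7$. Then $Lb\sqrt\nu\lesssim\sqrt n$ at every level used, so the first case in the proof of Proposition 2.2 works with $v=C\sqrt n$. Proposition 2.3 is unchanged. So is Section 3, since the strict inequality $\alpha<s'/d$ absorbs the extra logarithms in the bias. Thus (a) and (b) hold with $D=d$, which gives the exponents of the independent case. Gannaz and Wintenberger (2010) obtained a result of this kind for density estimation.
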